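# Multi-level Stable Pool Estimator for Coupled Compositional Optimization with Any Number of Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled compositional objectives $\mathbb E_i[f_i(g_i(\mathbf w))]$ contain a separate inner expectation $g_i(\mathbf w)\in\mathbb R^p$ for every block $i$. With $m$ blocks and general smooth outer functions, existing methods reach an $\epsilon$-stationary point at cost $\mathcal O(m\epsilon^{-3})$ or $\widetilde{\mathcal O}(\epsilon^{-4})$. *Is variance reduction of any use when $m$ is huge or infinite?* We show that it is, provided the inner functions have few outputs, as in AUC, average precision and contrastive objectives. Our Multi-level Stable Pool (MSP) estimator tracks a random pool of blocks and adds calibrated noise so that the iterates cannot overfit the pool. For $p\le1/\epsilon$, it finds an $\epsilon$-stationary point with $\widetilde{\mathcal O}(\sqrt p\,\epsilon^{-7/2})$ oracle calls. If samples can be stored, it uses only $\widetilde{\mathcal O}(p\,\epsilon^{-3})$ samples, which is the single-level rate for fixed $p$. These bounds depend neither on $m$ nor on the dimension of $\mathbf w$. They therefore break the $\epsilon^{-4}$ barrier for conditional stochastic optimization without higher-order smoothness. We also prove that, for a range of $p$ starting at $\log(1/\epsilon)$, the oracle cost of MSP is optimal up to logarithms among all estimators that track the gradient along adaptively chosen iterates.

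## 1 Introduction

We consider the coupled compositional problem

$$
\min_{\mathbf w\in\mathbb R^d}F(\mathbf w):=\mathbb E_i\big[f_i(g_i(\mathbf w))\big],\qquad g_i(\mathbf w)=\mathbb E_{\xi\mid i}\big[g_i(\mathbf w;\xi)\big]\in\mathbb R^p. \tag{1}
$$

If $i$ is uniform on $\{1,\dots,m\}$, this is Finite-sum Coupled Compositional Optimization (FCCO) [Wang and Yang, 2022]. For an arbitrary distribution of $i$, it is Conditional Stochastic Optimization (CSO) [Hu et al., 2020]. In many applications $m$ is the size of a data set while $p$ is tiny. Multi-task AUC and contrastive losses have $p=1$, and average precision has $p=2$.

The MSVR estimator of Jiang et al. [2022] maintains an estimate of every $g_i(\mathbf w_t)$ and gives complexity $\mathcal O(m\epsilon^{-3})$ for non-convex $F$. Multi-level Monte Carlo (MLMC) draws new blocks at each step and gives $\widetilde{\mathcal O}(\epsilon^{-4})$ [Hu et al., 2021]. Thus the gain from variance reduction disappears once $m\ge1/\epsilon$. Better bounds for arbitrary $m$ require $\nabla f_i$ to be linear or to have further derivatives. This excludes even the squared hinge used in the experiments of Jiang et al. [2022].

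A natural compromise is to track a small random subset of blocks for many steps. The iterates then depend on that subset, which stops being representative of the other blocks. This leads to our question:

> *Can variance reduction improve on $\epsilon^{-4}$, and reach the single-level sample complexity $\epsilon^{-3}$, for general smooth outer functions and any number of blocks?*

We answer it positively for low-dimensional inner functions. Errors in the tracked values enter the gradient only after multiplication by a Jacobian. Jacobians are cheap to sample, so the few directions in which these errors matter can be learned from fresh blocks. Adding noise in those directions alone prevents overfitting. Our contributions are as follows.

- We develop the MSP estimator, which tracks $\nabla F$ along any adaptively chosen path at a cost independent of $m$ and $d$ (Theorem 1).
- MSP-v1 finds an $\epsilon$-stationary point with $\widetilde{\mathcal O}(\sqrt p\,\epsilon^{-7/2})$ oracle calls. It uses the assumptions and the two-point oracle of MSVR. MSP-v2 has the same oracle cost and uses only $\widetilde{\mathcal O}(p\,\epsilon^{-3})$ samples (Theorem 2).
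- We prove a matching lower bound for gradient tracking (Theorem 3). It applies to all randomized estimators and explains both the exponent $7/2$ and the factor $\sqrt p$.

**Table 1:** Cost of finding an $\epsilon$-stationary point of (1), for $p\le1/\epsilon$.

| Method | Samples | Oracle calls | Additional requirement |
|---|---|---|---|
| BSpiderBoost [Hu et al., 2020] | $\mathcal O(\epsilon^{-5})$ | same | – |
| SOX [Wang and Yang, 2022] | $\mathcal O(m\epsilon^{-4})$ | same | – |
| MLMC [Hu et al., 2021] | $\widetilde{\mathcal O}(\epsilon^{-4})$ | same | – |
| MSVR-v2 [Jiang et al., 2022] | $\mathcal O(m\epsilon^{-3})$ | same | – |
| He and Kasiviswanathan [2023] | $\mathcal O(\epsilon^{-7/2})$ | same | four bounded derivatives of $\nabla f_i$ |
| Jiang et al. [2026] | $\mathcal O(\epsilon^{-3})$ | same | linear $\nabla f_i$ |
| **MSP-v1** | $\widetilde{\mathcal O}(\sqrt p\,\epsilon^{-7/2})$ | same | – |
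| **MSP-v2** | $\widetilde{\mathcal O}(p\,\epsilon^{-3})$ | $\widetilde{\mathcal O}(\sqrt p\,\epsilon^{-7/2})$ | samples are stored |

## 2 Related work

SARAH [Nguyen et al., 2017], SPIDER [Fang et al., 2018] and STORM [Cutkosky and Orabona, 2019] estimate gradients recursively. Under average smoothness, this approach gives $\mathcal O(\epsilon^{-3})$ oracle calls for single-level problems, which is optimal [Arjevani et al., 2023]. The same rate holds with one inner function [Zhang and Xiao, 2019]. Table 1 lists the closest results for (1). The recent multistage extension of MLMC also has rate $\epsilon^{-4}$ [Şen et al., 2026]. Our decomposition of the gradient combines the telescoping sums of Giles [2008] with nested reference points, as in Zhou et al. [2018].

Differential privacy was used to prevent adaptive overfitting by Dwork et al. [2015] and Bassily et al. [2016]. Hassidim et al. [2020] and Beimel et al. [2022] apply it to an algorithm's internal randomness, so that about $\sqrt T$ copies suffice for $T$ adaptive scalar answers. Applied directly to gradients, such arguments lose a factor $\sqrt d$; see Livni [2022]. Projecting private gradients onto a subspace learned from public data is due to Zhou et al. [2021] and Kairouz et al. [2020]. Different noise levels on orthogonal subspaces appear in Nikolov et al. [2013]. Our Lemma 2 combines these ideas and needs only second moments, with no assumption on the spectrum of the gradients.

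Our lower bound adapts the interactive fingerprinting attack of Hardt and Ullman [2014] and Steinke and Ullman [2015], with a correlation identity of the kind used by Bun et al. [2017]. The new step is to realize the attack within a smooth instance of (1), along a short path.

## 3 Proposed Algorithms and Convergence

We first fix the model, then construct the estimator, and finally apply it to (1). Proofs are in Appendix A.

### 3.1 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Jacobians are $d\times p$ matrices. The notation $\widetilde{\mathcal O}$ hides logarithms, none of which involves $m$ or $d$.

**Definition 1.** A *sample* is a draw of $i$, or a draw of $\xi$ given $i$. An *oracle call* evaluates $(g_i(\mathbf w;\xi),\nabla g_i(\mathbf w;\xi))$ or $(f_i(\mathbf u),\nabla f_i(\mathbf u))$ at one point. A sample $\xi$ is observed only through such calls. A random point $\mathbf w$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla F(\mathbf w)\|\le\epsilon$.

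The following are the assumptions of Jiang et al. [2022]. They hold for every $i$, with positive constants.

**Assumption 1.** $f_i$ is $C_f$-Lipschitz and $L_f$-smooth, and $g_i$ is $C_g$-Lipschitz and $L_g$-smooth.

**Assumption 2.** $g_i(\mathbf w;\xi)$ and $\nabla g_i(\mathbf w;\xi)$ are unbiased, and each has mean squared error at most $\sigma^2$.

**Assumption 3.** For all $\mathbf x,\mathbf y$,

$$
\|g_i(\mathbf x;\xi)-g_i(\mathbf y;\xi)\|_{L^2}\le C_g\|\mathbf x-\mathbf y\|,\qquad
\|\nabla g_i(\mathbf x;\xi)-\nabla g_i(\mathbf y;\xi)\|_{L^2}\le L_g\|\mathbf x-\mathbf y\|.
$$

**Assumption 4.** $F(\mathbf w_0)-\inf F\le\Delta_F$.

Set $G=\sigma+C_g$ and $K=4L_fG^2+C_fL_g+C_fG$. The smoothness constant of $F$ is at most $C_g^2L_f+C_fL_g\le K$.

**Definition 2** (Gradient tracking). Fix a step bound $\eta$ and a length $D$. In rounds $t=0,\dots,\lfloor D/\eta\rfloor-1$, a *controller* presents $\mathbf w_t$, with $\|\mathbf w_t-\mathbf w_{t-1}\|\le\eta$ for $t\ge1$. The estimator makes oracle calls at any points and returns $\mathbf z_t$. The controller knows the instance and the earlier outputs, but not the estimator's samples or coins. The estimator is *$\epsilon$-accurate* if $\mathbb E\|\mathbf z_t-\nabla F(\mathbf w_t)\|\le\epsilon$ for every $t$ and every controller.

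### 3.2 Multi-level Stable Pool (MSP) Estimator

**Levels.** Let $\eta=2^{-\Lambda}$ with $\Lambda\ge1$, and divide time into *epochs* of $2^\Lambda$ rounds. For $\ell=0,\dots,\Lambda$, put $\delta_\ell=2^{-\ell}$ and $\tau_\ell=2^{\Lambda-\ell}$. Let $t_\ell$ be the largest multiple of $\tau_\ell$ not exceeding $t$.

A *level-$\ell$ tape* for block $i$ consists of independent samples. They form one batch $\mathcal B_0$ of size $4^\ell$ and batches $\mathcal B_1,\dots,\mathcal B_{2^\ell-1}$ of size $2^\ell$. Write $g_i(\mathbf w;\mathcal B)$ for a batch average. In the epoch starting at $t_0$, the tape defines the SARAH recursion

$$
\mathbf u^\ell_{t_0}=g_i(\mathbf w_{t_0};\mathcal B_0),\qquad
\mathbf u^\ell_t=\mathbf u^\ell_{t-\tau_\ell}+g_i(\mathbf w_t;\mathcal B_r)-g_i(\mathbf w_{t-\tau_\ell};\mathcal B_r)\quad(t=t_0+r\tau_\ell). \tag{2}
$$

A *level-$\ell$ item* $X$ consists of a random block $i$, a level-$\ell$ tape, a level-$(\ell-1)$ tape if $\ell\ge1$, and further samples $\zeta_0,\dots,\zeta_{2^\ell-1}$. All samples are independent given $i$. For $t_\ell=t_0+r\tau_\ell$, define

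$$
J=\nabla g_i(\mathbf w_{t_\ell};\zeta_r),\quad J^-=\nabla g_i(\mathbf w_{t_{\ell-1}};\zeta_r),\quad
\mathbf b=\nabla f_i(\mathbf u^\ell_{t_\ell}),\quad \mathbf b^-=\nabla f_i(\mathbf u^{\ell-1}_{t_{\ell-1}}).
$$

For $\ell\ge1$ we factor the correction $J\mathbf b-J^-\mathbf b^-$ as $2K\delta_\ell A^\ell_t\mathbf a^\ell_t$, where

$$
A^\ell_t=\frac1K\Big[\,4L_fG\,J,\ \ \frac{C_f}{\delta_\ell}(J-J^-)\Big]\in\mathbb R^{d\times2p},\qquad
\mathbf a^\ell_t=\frac12\begin{pmatrix}(\mathbf b-\mathbf b^-)/(4L_fG\delta_\ell)\\ \mathbf b^-/C_f\end{pmatrix}. \tag{3}
$$

For $\ell=0$, set $A^0_t=C_fJ/K$ and $\mathbf a^0_t=\mathbf b/(2C_f)$, padded with zeros to the same sizes. The pair $(A^\ell_t,\mathbf a^\ell_t)$ changes only at multiples of $\tau_\ell$.

**Lemma 1.** *Under Assumptions 1–3, for every deterministic path with steps of length at most $\eta$, we have $\mathbb E\|A^\ell_t\|^2\le1$, $\mathbb E[\|\mathbf a^\ell_t\|^2\mid A^\ell_t]\le1$, and*

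$$
\Big\|\sum_{\ell=0}^{\Lambda}2K\delta_\ell\,\mathbb E[A^\ell_t\mathbf a^\ell_t]-\nabla F(\mathbf w_t)\Big\|\le K\eta .
$$

**Remark:** Level $\ell$ needs accuracy only $\alpha_\ell=\eta/\delta_\ell$, and following one item for an epoch costs $\mathcal O(4^\ell)$ calls. On a deterministic path, $\alpha_\ell^{-2}$ items would suffice, at a cost of $\mathcal O(\eta^{-2})$ per level and epoch. The difficulty is that the actual path depends on the items. Our tool is that a fresh copy of $A^\ell_t$ costs at most two calls, although $\mathbf a^\ell_t$ is expensive.

**Stable pools.** Consider items $X$ from any distribution. A *query* is a pair of measurable maps $A(X)\in\mathbb R^{d\times q}$ and $\mathbf a(X)\in\mathbb R^q$ with

$$
\mathbb E\|A\|^2\le1,\qquad \mathbb E[\|\mathbf a\|^2\mid A]\le1 . \tag{4}
$$

Its value is $\mathbb E_X[A\mathbf a]$, where $\mathbb E_X$ averages over a fresh item with the query held fixed. For a matrix or vector $\mathbf x$, let

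$$
[\mathbf x]_0=\mathbf x\,\mathbf 1\{\|\mathbf x\|\le1\},\qquad [\mathbf x]_h=\mathbf x\,\mathbf 1\{2^{h-1}<\|\mathbf x\|\le2^h\}\quad(h\ge1).
$$

---

**Algorithm 1: Stable pools**

**Input:** width $q$, number of epochs $D$, queries per epoch $Q$, accuracy $\alpha\in(0,1]$.

1. Set $H=\lceil\log_2(1/\alpha)\rceil$, $\lambda=\ln(256D\alpha^{-6})$, $n=\lceil32\lambda\sqrt{qQ}\,\alpha^{-2}\rceil$, $R=\lceil\sqrt D\rceil$, and
$$\mathcal J=\{(h,k,s)\in\mathbb Z_{\ge0}^3:\ h,k\le H,\ \ \alpha2^{k+s/2}\le\sqrt q\}.$$
2. For each $j\in\mathcal J$, draw a *pool*: an $n\times R$ array of independent items.
3. At the start of each epoch, select one item uniformly and independently from each row of each pool. Call the items selected from pool $j$ $X_{j,1},\dots,X_{j,n}$.
4. Answer each query $(A,\mathbf a)$ as follows.
   - Draw $\lfloor2q/\alpha^2\rfloor$ fresh copies $A_1,A_2,\dots$ of $A$, and independent $\boldsymbol\gamma_r\sim\mathcal N(0,I_q)$.
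   - Let $V_{h,s}=\operatorname{span}\{[A_r]_h\boldsymbol\gamma_r:1\le r<2^s\}$. Let $\Pi_{h,s}$ be the orthogonal projection onto $V_{h,s+1}\cap V_{h,s}^\perp$.
   - For $j=(h,k,s)\in\mathcal J$, draw a fresh $Z_j\sim\mathcal N(0,I_d)$ and compute
   $$\mathbf y_j=\Pi_{h,s}\Big(\frac1n\sum_{r=1}^n[A(X_{j,r})]_h[\mathbf a(X_{j,r})]_k+\alpha2^{h-s/2}Z_j\Big).$$
   - Return $\mathbf y=\sum_{j\in\mathcal J}\mathbf y_j$.

---

**Lemma 2.** *Suppose each query satisfies (4) and is chosen using only earlier answers and randomness independent of Algorithm 1. Then, for an absolute constant $C$, every answer satisfies*

$$
\big\|\mathbf y-\mathbb E_X[A\mathbf a]\big\|_{L^2}\le C\alpha\log_2^3(2q/\alpha).
$$

**Remark:** Fresh sampling would use $Q\alpha^{-2}$ expensive items per epoch, whereas Algorithm 1 uses $\widetilde{\mathcal O}(\sqrt{qQ}\,\alpha^{-2})$. The range of $\Pi_{h,s}$ has dimension at most $2^s$, and along each of its directions the query has size about $\sqrt q\,2^{-s/2}$. Larger subspaces can take less noise per direction, but overfitting in them is also less harmful. The two effects cancel, which removes $d$.

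**The estimator.** Run an independent copy of Algorithm 1 for each level $\ell$, with $q=2p$, $Q=2^\ell$ and $\alpha=2^\ell\eta$. Whenever $\tau_\ell$ divides $t$, submit $(A^\ell_t,\mathbf a^\ell_t)$ and call the answer $\mathbf y^\ell_t$. The MSP estimator is

$$
\mathbf z_t=\sum_{\ell=0}^\Lambda2K\delta_\ell\,\mathbf y^\ell_{t_\ell}. \tag{5}
$$

There are two versions.

- **MSP-v1** restarts Algorithm 1 in each epoch, with its number of epochs set to one. Each sample can be drawn when needed, evaluated at one or two points, and discarded.
- **MSP-v2** runs Algorithm 1 once for all epochs, reusing the stored items.

**Theorem 1.** *Let Assumptions 1–3 hold and let $D\ge1$ be an integer. For an absolute constant $C_0\ge1$, both versions satisfy, against every controller and for all $t<D/\eta$,*

$$
\|\mathbf z_t-\nabla F(\mathbf w_t)\|_{L^2}\le C_0K\eta\log_2^4(p/\eta).
$$

*Both make $\widetilde{\mathcal O}(\sqrt p\,D\eta^{-5/2}+pD\eta^{-2})$ oracle calls. MSP-v2 uses $\widetilde{\mathcal O}(\sqrt{pD}\,\eta^{-5/2}+pD\eta^{-2})$ samples.*

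### 3.3 Leveraging the MSP Estimator for Solving FCCO and CSO

We combine the estimator with normalized gradient steps.

---

**Algorithm 2: MSP-v1 and MSP-v2 methods**

1. Set $D=\lceil2\Delta_F/\epsilon\rceil$. Let $\eta=2^{-\Lambda}$ for the smallest $\Lambda\ge1$ with $C_0K\eta\log_2^4(p/\eta)\le\epsilon/5$. Set $T=D/\eta$.
2. For $t=0,\dots,T-1$, compute $\mathbf z_t$ by (5) and set $\mathbf w_{t+1}=\mathbf w_t-\eta\,\mathbf z_t/\|\mathbf z_t\|$. Do not move if $\mathbf z_t=0$.
3. Return one of $\mathbf w_0,\dots,\mathbf w_{T-1}$ uniformly at random.

---

**Theorem 2.** *Under Assumptions 1–4, Algorithm 2 returns an $\epsilon$-stationary point of (1), for any distribution of blocks and any $d$. Treating $K$ and $\Delta_F$ as constants, both versions make*

$$
\widetilde{\mathcal O}\big(\sqrt p\,\epsilon^{-7/2}+p\,\epsilon^{-3}\big)
$$

*oracle calls, and MSP-v2 uses $\widetilde{\mathcal O}(p\,\epsilon^{-3})$ samples.*

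**Remark:** Fix $p$ and ignore logarithms. The oracle bound improves on $\min\{m\epsilon^{-3},\epsilon^{-4}\}$ whenever $m\gg\epsilon^{-1/2}$. The sample bound equals that of SPIDER and STORM for single-level problems, even when $m=\infty$.

## 4 A Matching Lower Bound for Gradient Tracking

Compared with a deterministic path, Theorem 1 pays an extra factor $\sqrt{p/\eta}$ in oracle calls. We now show that adaptivity forces this factor.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $4\le p\le\epsilon^{-1/3}$, $\eta\le\epsilon$ and $D\ge C$. Consider a randomized estimator with hard budgets of $N\ge1$ oracle calls and $N_{\rm s}$ samples. Suppose it is $\epsilon$-accurate on all FCCO instances with at most $m$ blocks and inner dimension $p$ that satisfy Assumptions 1–3 with constants at most $C$. Put $\Gamma=(200N)^{6/p}$. If $100\epsilon\Gamma\le1$, then*

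$$
N\ge\frac{c\,D}{\Gamma^3\epsilon^2}\min\Big\{m,\sqrt{p/\epsilon}\Big\},\qquad
N_{\rm s}\ge\frac{c}{\Gamma^3\epsilon^2}\min\Big\{m,\sqrt{pD/\epsilon}\Big\}.
$$

**Remark:** Let $D$ and $N$ be polynomial in $1/\epsilon$, let $\log(1/\epsilon)\le p\le\epsilon^{-1/3}$, and let $m$ be unrestricted. Then $\Gamma=\mathcal O(1)$. Theorems 1 and 3, with $\eta=\widetilde\Theta(\epsilon)$ as in Algorithm 2, show that the oracle complexity of gradient tracking is

$$
\widetilde\Theta\big(\sqrt p\,D\,\epsilon^{-5/2}\big).
$$

The sample bound of MSP-v2 is also tight when $pD=\widetilde{\mathcal O}(1/\epsilon)$.

**Remark:** For a large constant $p$ and the length $D=\Theta(1/\epsilon)$ used in optimization, the lower bound is $\epsilon^{-7/2+\mathcal O(1/p)}$. Hence no exponent below $7/2$ holds for tracking in every fixed inner dimension. Theorem 3 counts calls to $f_i$, as does Theorem 1. It concerns estimators, and does not exclude a faster optimization method that works without such a tracking guarantee.

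## 5 Conclusion and Future Work

For low-dimensional inner functions, the number of blocks is no obstacle to variance reduction. The MSP estimator gives $\widetilde{\mathcal O}(\epsilon^{-3})$ samples and $\widetilde{\mathcal O}(\epsilon^{-7/2})$ oracle calls for FCCO and CSO under first-order smoothness, and it is a nearly optimal gradient tracker in the range described above. We have not settled whether optimization itself is possible with $\widetilde{\mathcal O}(\epsilon^{-3})$ oracle calls for unrestricted $m$. MSP also uses large batches and subspace computations, and a version with small batches would be of practical interest.

## A Analysis

### A.1 Proof of Lemma 1

Fix $i$. The error of (2) is a sum of independent centered terms. The first has variance at most $\sigma^2\delta_\ell^2$. There are fewer than $2^\ell$ others, each with variance at most $C_g^2\delta_\ell^2/2^\ell$ by Assumption 3. Hence

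$$
\|\mathbf u^\ell_{t_\ell}-g_i(\mathbf w_{t_\ell})\|_{L^2}\le G\delta_\ell. \tag{6}
$$

For $\ell\ge1$ we have $t_\ell-t_{\ell-1}\in\{0,\tau_\ell\}$, so $\|\mathbf w_{t_\ell}-\mathbf w_{t_{\ell-1}}\|\le\delta_\ell$. Given $i$, it follows that

$$
\|\mathbf b-\mathbf b^-\|_{L^2}\le L_f(G+C_g+2G)\delta_\ell\le4L_fG\delta_\ell,\qquad
\|J\|_{L^2}\le G,\qquad \|J-J^-\|_{L^2}\le L_g\delta_\ell .
$$

Also $\|\mathbf b\|,\|\mathbf b^-\|\le C_f$. These bounds give $\|A^\ell_t\|_{L^2}\le1$ and $\mathbb E[\|\mathbf a^\ell_t\|^2\mid i]\le1$ at all levels, including $\ell=0$. Since $A^\ell_t$ and $\mathbf a^\ell_t$ are independent given $i$, both moment bounds follow.

Let $\mathbf h^\ell=\mathbb E[\nabla g_i(\mathbf w_{t_\ell})\nabla f_i(\mathbf u^\ell_{t_\ell})]$ and $\mathbf h^{-1}=0$. The sample $\zeta_r$ is independent of the tapes given $i$, so $2K\delta_\ell\mathbb E[A^\ell_t\mathbf a^\ell_t]=\mathbf h^\ell-\mathbf h^{\ell-1}$. The sum telescopes to $\mathbf h^\Lambda$. Since $t_\Lambda=t$, (6) gives $\|\mathbf h^\Lambda-\nabla F(\mathbf w_t)\|\le C_gL_fG\eta\le K\eta$. ∎

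### A.2 Proof of Lemma 2

By (4) and Markov's inequality, every query satisfies

$$
\Pr([A]_h\ne0)\le4^{1-h},\qquad \mathbb E\big[\|[\mathbf a]_k\|\mid A\big]\le2^{1-k}. \tag{7}
$$

We first bound the size of a query outside the learned subspaces.

**Lemma 3.** *Fix a query and let $\kappa_{h,s}=\sup\{\mathbb E_X\|[A]_h^\top\mathbf x\|:\mathbf x\perp V_{h,s},\ \|\mathbf x\|\le1\}$. Then $\|\kappa_{h,s}\|_{L^2}\le8\sqrt q\,2^{-s/2}$.*

*Proof.* For $s=0$, we have $\kappa_{h,0}\le1$. For $s\ge1$, put $M=2^s-1$ and $\mathbf v_r=[A_r]_h\boldsymbol\gamma_r$, and let $\mathbf v$ be an independent copy of $\mathbf v_1$. Then

$$
\mathbb E\|\mathbf v\|^2\le q,\qquad \mathbb E_X\|[A]_h^\top\mathbf x\|=\sqrt{\pi/2}\;\mathbb E|\langle\mathbf x,\mathbf v\rangle|.
$$

If $\mathbf x\perp V_{h,s}$, then $\langle\mathbf x,\mathbf v_r\rangle=0$ for all $r\le M$. Therefore $\kappa_{h,s}\le\sqrt{\pi/2}\,U$, where

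$$
U=\sup_{\|\mathbf x\|\le1}\Big|\mathbb E|\langle\mathbf x,\mathbf v\rangle|-\frac1M\sum_{r=1}^M|\langle\mathbf x,\mathbf v_r\rangle|\Big|.
$$

Let $\varsigma_r$ be independent random signs. Symmetrization and contraction [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12] give

$$
\|U\|_{L^2}\le2\Big\|\sup_{\|\mathbf x\|\le1}\Big|\frac1M\sum_r\varsigma_r|\langle\mathbf x,\mathbf v_r\rangle|\Big|\Big\|_{L^2}
\le4\Big\|\frac1M\sum_r\varsigma_r\mathbf v_r\Big\|_{L^2}\le4\sqrt{q/M}.
$$

The claim follows from $M\ge2^{s-1}$ and $4\sqrt\pi<8$. ∎

Together with (7), the definition of $\kappa_{h,s}$ gives

$$
\mathbb E_X\big|\langle\mathbf x,[A]_h[\mathbf a]_k\rangle\big|\le2^{1-k}\kappa_{h,s}\|\mathbf x\|\qquad\text{for all }\mathbf x\perp V_{h,s}. \tag{8}
$$

Next we show that the answers reveal little about any one item. Two laws $P,P'$ are *$(\theta,\beta)$-close* if $P(O)\le e^\theta P'(O)+\beta$ and $P'(O)\le e^\theta P(O)+\beta$ for every event $O$. A procedure is *$(\theta,\beta)$-private* if replacing one input item gives $(\theta,\beta)$-close output laws. We use three standard facts, with $\lambda=\ln(1/\beta)$.

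- **(P1)** Suppose at most $Q$ adaptively chosen vector statistics each change by at most $b$ in norm when an item is replaced. Releasing them with independent $\mathcal N(0,\nu^2I)$ noise is $(\mu^2/2+\mu\sqrt{2\lambda},\beta)$-private, where $\mu=\sqrt Q\,b/\nu$ [Bun and Steinke, 2016].
- **(P2)** Privacy is preserved by post-processing, and both parameters add under adaptive composition. Moreover, an adaptive composition of $k$ procedures that are each $(\theta,\beta)$-private is $(\sqrt{2k\lambda}\,\theta+k\theta(e^\theta-1),(k+1)\beta)$-private [Dwork and Roth, 2014, Proposition 2.1 and Section 3.5].
- **(P3)** If $P,P'$ are $(\theta,\beta)$-close, $\theta\le1$ and $|Y|\le B$, then
$$\mathbb E_PY\le\mathbb E_{P'}Y+2\theta\,\mathbb E_{P'}|Y|+2\beta B.$$

To check (P3), integrate tail probabilities to get $\mathbb E_PY_+\le e^\theta\mathbb E_{P'}Y_++\beta B$ and $\mathbb E_PY_-\ge e^{-\theta}\mathbb E_{P'}Y_--\beta B$, and subtract.

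Fix a pool $j=(h,k,s)$ and a query time. Put

$$
\theta=\alpha2^{k+s/2}/\sqrt q\le1,\qquad \beta=\alpha^6/(256D).
$$

Let $\mathcal T$ be the list of outputs $\mathbf y_j$ of this pool before that time. Let $\Omega$ collect all randomness except the following: the items of pool $j$, its noise vectors $Z_j$, and the selections in its first row during earlier epochs. The other pools can be simulated from $\Omega$ and $\mathcal T$. So each query and its projections are functions of $\Omega$ and the earlier outputs of pool $j$.

**Lemma 4.** *Given $\Omega$, the list $\mathcal T$ is $(\theta,2D\beta)$-private with respect to the items in the first row of pool $j$.*

*Proof.* Consider one epoch, with all earlier outputs fixed. Let $M_x$ be the law of its outputs when the item selected from the first row is $x$. Replacing $x$ changes each average in Algorithm 1 by at most $2^{h+k+1}/n$. So (P1) applies with

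$$
\mu=\frac{\sqrt Q\,2^{h+k+1}}{n\alpha2^{h-s/2}}=\frac{2\sqrt{qQ}\,\theta}{n\alpha^2}\le\frac{\theta}{16\lambda}.
$$

Since $\mu^2/2+\mu\sqrt{2\lambda}\le2\mu\sqrt\lambda$, any two laws $M_x,M_{x'}$ are $(\theta_0,\beta)$-close, where $\theta_0=\theta/(8\sqrt\lambda)$. This handles the current epoch.

In an earlier epoch the selection is hidden, so the output law is the average of $M_x$ over the $R$ items of the row. Let $P$ and $P'$ be this law before and after replacing one item $x$ by $x'$. Given an event $O$, let $\underline M$ be the minimum of $M_{x''}(O)$ over the items $x''$ of the new row. Then $M_x(O)\le e^{\theta_0}\underline M+\beta$, while $M_{x'}(O)\ge\underline M$ and $P'(O)\ge\underline M$. Hence

$$
P(O)-P'(O)=\frac{M_x(O)-M_{x'}(O)}R\le\frac{(e^{\theta_0}-1)\underline M+\beta}R\le\frac{2\theta_0}RP'(O)+\beta .
$$

By symmetry, each earlier epoch is $(2\theta_0/R,\beta)$-private. There are at most $D-1\le R^2$ of them. By (P2), the total parameters are at most

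$$
2\sqrt{2\lambda}\,\theta_0+8\theta_0^2+\theta_0\le\theta\qquad\text{and}\qquad(D+1)\beta\le2D\beta.\qquad∎
$$

**Lemma 5.** *Let $\psi(X)=\Pi_{h,s}[A(X)]_h[\mathbf a(X)]_k$ for the current query. Then $\|\mathbf y_j-\mathbb E_X\psi\|_{L^2}\le68\alpha$.*

*Proof.* Write $X_1,\dots,X_n$ for the selected items, and put

$$
\bar\psi=\psi-\mathbb E_X\psi,\qquad \mathbf e=\frac1n\sum_{r=1}^n\bar\psi(X_r),\qquad \mathbf e'=\frac1n\sum_{r=2}^n\bar\psi(X_r).
$$

The rows are exchangeable, so

$$
\mathbb E\|\mathbf e\|^2=\frac1n\mathbb E\|\bar\psi(X_1)\|^2+\mathbb E\langle\mathbf e',\bar\psi(X_1)\rangle. \tag{9}
$$

Let $W$ consist of $\Omega$, $\mathcal T$ and all items of the pool other than $X_1$. It determines $\bar\psi$, $\mathbf e'$ and $\kappa_{h,s}$. Let $X'$ be an independent item, and let $W'$ be obtained by running the algorithm with $X'$ in place of $X_1$. Conditioning on $\Omega$, $X'$ and the pool, Lemma 4 shows that $(X_1,W)$ and $(X_1,W')$ have $(\theta,2D\beta)$-close laws. The second pair has the same law as $(X',W)$. We may therefore use (P3) to replace $X_1$ by $X'$ in both expectations on the right of (9).

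Both integrands are bounded by $B=4\cdot4^{h+k}\le64\alpha^{-4}$, so the additive error in (P3) is at most $4D\beta B\le\alpha^2$. By (4), $\mathbb E\|\bar\psi(X')\|^2\le1$. Thus

$$
\mathbb E\|\bar\psi(X_1)\|^2\le1+2\theta+\alpha^2\le4 .
$$

For the second term, independence gives $\mathbb E\langle\mathbf e',\bar\psi(X')\rangle=0$. Since $\Pi_{h,s}\mathbf e'\perp V_{h,s}$, inequality (8), Cauchy–Schwarz and Lemma 3 give

$$
\mathbb E|\langle\mathbf e',\bar\psi(X')\rangle|\le2\cdot2^{1-k}\,\mathbb E\big[\kappa_{h,s}\|\mathbf e'\|\big]\le\frac{32\alpha}\theta\|\mathbf e'\|_{L^2}.
$$

By (P3), the second term of (9) is at most $64\alpha\|\mathbf e'\|_{L^2}+\alpha^2$.

Put $x=\|\mathbf e\|_{L^2}$. We have $\|\mathbf e'\|_{L^2}\le x+2/n\le x+\alpha$ and $4/n\le\alpha^2$. So (9) yields $x^2\le64\alpha x+66\alpha^2$, and hence $x\le66\alpha$.

Finally, $V_{h,s+1}$ has $2^s$ more generators than $V_{h,s}$. By (7), $\mathbb E\operatorname{rank}\Pi_{h,s}\le2^s4^{1-h}$. The projected noise therefore has second moment at most $\alpha^24^h2^{-s}\cdot2^s4^{1-h}=4\alpha^2$. The triangle inequality completes the proof. ∎

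**The rest of the proof of Lemma 2.** By (4), discarding the events $\|A\|>2^H$ and $\|\mathbf a\|>2^H$ changes $\mathbb E_X[A\mathbf a]$ by at most $2\cdot2^{-H}\le2\alpha$. What remains is $\sum_{h,k\le H}\mathbb E_X\big[[A]_h[\mathbf a]_k\big]$.

Fix $h,k\le H$, and let $S$ be the least $s\ge0$ with $(h,k,s)\notin\mathcal J$. Then $S\le1+\log_2(q/\alpha^2)$, and $\sum_{s<S}\Pi_{h,s}$ is the projection onto $V_{h,S}$. By (8), the component of $\mathbb E_X\big[[A]_h[\mathbf a]_k\big]$ orthogonal to $V_{h,S}$ has norm at most $2^{1-k}\kappa_{h,S}$. By Lemma 3, its $L^2$ norm is at most $16\sqrt q\,2^{-k-S/2}<16\alpha$. Adding the errors from Lemma 5 gives

$$
\|\mathbf y-\mathbb E_X[A\mathbf a]\|_{L^2}\le2\alpha+(H+1)^2\big(16+68(1+\log_2(q/\alpha^2))\big)\alpha,
$$

which proves the lemma. ∎

### A.3 Proof of Theorem 1

Fix a level. Its queries are determined by the path. The path is determined by that level's earlier answers and by the independent randomness of the controller and the other levels. By Lemma 1, (4) holds for a fresh item on every realized path. So Lemma 2 applies. For MSP-v1 we apply it within each epoch, conditionally on the past. Combining the two lemmas,

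$$
\|\mathbf z_t-\nabla F(\mathbf w_t)\|_{L^2}\le K\eta+\sum_{\ell=0}^\Lambda2K\delta_\ell\cdot C2^\ell\eta\log_2^3(4p/\eta)\le C_0K\eta\log_2^4(p/\eta).
$$

It remains to count. Level $\ell$ has polylogarithmically many pools, each with $n=\widetilde{\mathcal O}(\sqrt p\,2^{\ell/2}4^{-\ell}\eta^{-2})$ rows. An item contains $\mathcal O(4^\ell)$ samples. Maintaining (2), all queries of an epoch can be evaluated on it with $\mathcal O(4^\ell)$ calls.

- The selected items cost $\widetilde{\mathcal O}(\sqrt p\,2^{\ell/2}\eta^{-2})$ calls per epoch.
- The pools of MSP-v2 contain $\widetilde{\mathcal O}(\sqrt{pD}\,2^{\ell/2}\eta^{-2})$ samples in total.
- The fresh copies of $A$ cost $\mathcal O(2^\ell\cdot p\,4^{-\ell}\eta^{-2})$ samples and calls per epoch.

Summing over $\ell\le\Lambda$ and over the $D$ epochs gives the stated bounds. ∎

### A.4 Proof of Theorem 2

We use the usual analysis of normalized steps [Cutkosky and Mehta, 2020]. Let $\mathbf e_t=\mathbf z_t-\nabla F(\mathbf w_t)$. If $\mathbf z_t\neq0$, then

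$$
\langle\nabla F(\mathbf w_t),\mathbf z_t/\|\mathbf z_t\|\rangle\ge\|\mathbf z_t\|-\|\mathbf e_t\|\ge\|\nabla F(\mathbf w_t)\|-2\|\mathbf e_t\|.
$$

By smoothness,

$$
F(\mathbf w_{t+1})\le F(\mathbf w_t)-\eta\|\nabla F(\mathbf w_t)\|+2\eta\|\mathbf e_t\|+K\eta^2/2 .
$$

This also holds when $\mathbf z_t=0$. Algorithm 2 is a valid controller, so Theorem 1 gives $\mathbb E\|\mathbf e_t\|\le\epsilon/5$. Also $K\eta\le\epsilon/5$. Summing over $t$,

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\mathbf w_t)\|\le\frac{\Delta_F}D+\frac{2\epsilon}5+\frac\epsilon{10}\le\epsilon .
$$

The costs follow from Theorem 1 with $D=\mathcal O(1/\epsilon)$ and $1/\eta=\widetilde{\mathcal O}(1/\epsilon)$. ∎

### A.5 Proof of Theorem 3

Each block hides its contribution to the gradient behind a key that is expensive to learn. The controller detects which blocks the estimator relies on and switches them off, which forces the estimator to learn many keys.

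Put $\gamma=100\epsilon$, $\rho=(\gamma\Gamma)^2\le1$ and $r=\lfloor(p-1)/3\rfloor\ge p/6$.

**Lemma 6.** *There is an absolute constant $C_1$ such that the following holds under the hypotheses of Theorem 3. If positive integers $M\le m$ and $I$ satisfy*

$$
C_1I\big(1+\epsilon M^2/p+\epsilon\Gamma M^{3/2}\big)\le D, \tag{10}
$$

*then $N\ge IM/(3\rho)$. If moreover $I=1$, then $N_{\rm s}\ge M/(3\rho)$.*

*Proof.* We construct a random instance with $M$ blocks and a random controller. The accuracy guarantee holds for each realization, and hence on average.

**The instance.** There are $I$ epochs. Each epoch has $B=100M$ *phases*, and each phase has $\lceil B/r\rceil$ *probes*. Put $B'=r\lceil B/r\rceil\ge B$. Number all probes consecutively, and likewise all phases. Let $e(j)$ and $\phi(j)$ be the epoch and phase of probe $j$.

Let $\mathcal C$ be a maximal $5\gamma$-separated subset of the ball of radius $5\gamma\Gamma$ in $\mathbb R^r$. Comparing volumes gives $|\mathcal C|\ge\Gamma^r\ge200N$. Draw the following independently.

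- For each block $i$, draw a *key* $\mathbf k_{i,e}$ for each epoch and an *address* $\mathbf n_{i,\phi}$ for each phase, uniformly from $\mathcal C$.
- For each probe $j$, draw $\mathbf P_j$ uniformly from $[-1,1]^r$. Given $\mathbf P_j$, draw $\mathbf x_{1j},\dots,\mathbf x_{Mj}\in\{\pm1\}^r$ with independent entries and mean $\mathbf P_j$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Write $\mathbf w=(\mathbf y,s,\tau,\mathbf v_1,\dots,\mathbf v_M)$, with $s,\tau\in\mathbb R$ and $\mathbf y,\mathbf v_i\in\mathbb R^r$. A sample $\xi$ consists of independent Bernoulli$(\rho)$ variables $\xi_1,\dots,\xi_I$. Define

$$
g_i(\mathbf w;\xi)=\Big(\mathbf y,\ s,\ \mathbf v_i,\ \sum_{e=1}^I\frac{\xi_e}\rho\chi(\tau-5e)\,\mathbf k_{i,e}\Big).
$$

For $\mathbf u=(\mathbf y,s,\mathbf v,\mathbf k)$, define

$$
f_i(\mathbf u)=\frac\gamma{\sqrt r}\sum_j\langle\mathbf y,\mathbf x_{ij}\rangle\,\chi\Big(\frac{\|\mathbf u-\mathbf c_{ij}\|}\gamma\Big),\qquad
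\mathbf c_{ij}=(0,\ 5\gamma j,\ \mathbf n_{i,\phi(j)},\ \mathbf k_{i,e(j)}).
$$

The inner dimension is $3r+1\le p$, and we pad with unused coordinates.

The terms of $f_i$ have disjoint supports, on which $\|\mathbf y\|\le2\gamma$. So $\|\nabla f_i\|=\mathcal O(\gamma)$ and $\|\nabla^2f_i\|=\mathcal O(1)$. In $g_i$, at most one term of the sum is nonzero at each $\tau$, and $\mathbb E\|\xi_e\mathbf k_{i,e}/\rho\|^2\le25$. Thus Assumptions 1–3 hold with absolute constants.

**The controller.** At the start of each epoch, the *active set* $\mathcal A$ contains all blocks and every block has score zero. The set $\mathcal A$ is constant within each phase. Fix $\mathbf v_*\in\mathbb R^r$ of norm $10\gamma\Gamma$. For probe $j$, the controller moves in a straight line to

$$
\mathbf y=0,\qquad s=5\gamma j,\qquad \tau=5e(j),\qquad
\mathbf v_i=\begin{cases}\mathbf n_{i,\phi(j)},&i\in\mathcal A,\\ \mathbf v_*,&i\notin\mathcal A.\end{cases}
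$$

It starts at the origin. Each move has length at most $5\gamma$, plus $15\gamma\Gamma\sqrt M$ at a new phase, plus $5$ at a new epoch. We allot each move a fixed number of rounds according to these bounds, so that probes occur at deterministic times. Since $\eta\le\epsilon$, (10) with a large enough $C_1$ ensures that all probes fit within the horizon.

At probe $j$, we have $g_i(\mathbf w)=\mathbf c_{ij}$ for active $i$, while $f_i$ vanishes near $g_i(\mathbf w)$ for inactive $i$. Hence

$$
\nabla_{\mathbf y}F=\frac\gamma{M\sqrt r}\sum_{i\in\mathcal A}\mathbf x_{ij}. \tag{11}
$$

Call a phase *live* if $|\mathcal A|\ge M/2$. At a probe in a live phase, the controller multiplies the $\mathbf y$-part of the estimator's output by $M\sqrt r/(\gamma|\mathcal A|)$ and projects it onto $[-1,1]^r$. Call the result $\mathbf a_j$. In other phases, set $\mathbf a_j=0$. The controller adds $\langle\mathbf a_j,\mathbf x_{ij}-\mathbf P_j\rangle$ to the score of each active $i$. At the end of each phase, it removes from $\mathcal A$ every block whose score exceeds $4B'$. A score grows by at most $2B'$ per phase, so it never exceeds $6B'$.

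**Step 1: an ideal game.** Call $\mathbf k_{i,e}$ *revealed* once $g_i$ has been called with $|\tau-5e|<2$ on a sample with $\xi_e=1$. Call $\mathbf n_{i,\phi}$ *revealed* once the first move of phase $\phi$ begins with $i$ active. In the *ideal game*, calls to $f_i$ include only the terms whose key and address are both revealed.

In this game, an unrevealed key or address is uniform on $\mathcal C$ given the history. The $s$-coordinate of a call to $f_i$ singles out at most one term. Its address part and its key part are each within $2\gamma$ of at most one element of $\mathcal C$. So each call meets an omitted term with probability at most $1/|\mathcal C|$. The real and ideal games therefore coincide except with probability $N/|\mathcal C|\le1/200$.

In a live phase, let $\bar{\mathbf x}_j$ be the average of $\mathbf x_{ij}$ over $\mathcal A$, and put $Y_j=\|\mathbf a_j-\bar{\mathbf x}_j\|_1/r$. Otherwise put $Y_j=0$. By (11), $Y_j\le2\|\mathbf z-\nabla F\|/\gamma$ at probe $j$, so $\mathbb EY_j\le0.02$ in the real game. Since $Y_j\le2$, the ideal game satisfies

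$$
\mathbb EY_j\le0.03. \tag{12}
$$

We work in the ideal game from now on.

**Step 2: many blocks are removed.** Fix a probe $j$ and condition on all randomness other than $\mathbf P_j$ and $(\mathbf x_{ij})_i$. This fixes $\mathcal A$, because the addresses of a phase are not revealed before it begins. It also makes $\mathbf a_j$ a function of $(\mathbf x_{ij})_{i\in\mathcal A}$ alone. Under the uniform prior,

$$
\mathbb E\big[\mathbf P_j\mid(\mathbf x_{ij})_{i\in\mathcal A}\big]=\frac1{|\mathcal A|+2}\sum_{i\in\mathcal A}\mathbf x_{ij}.
$$

In a live phase we also have $\mathbb E\langle\bar{\mathbf x}_j,\mathbf P_j\rangle=r/3$. Removing the conditioning and using (12),

$$
\mathbb E\sum_{i\in\mathcal A}\langle\mathbf a_j,\mathbf x_{ij}-\mathbf P_j\rangle=2\,\mathbb E\langle\mathbf a_j,\mathbf P_j\rangle\ge2r\Big(\frac{\Pr(\phi(j)\text{ is live})}3-0.03\Big).
$$

Fix an epoch, and let $\pi$ be the probability that $|\mathcal A|\ge M/2$ at its end. Each of its phases is live with probability at least $\pi$. Summing over its probes and comparing with the bound on the scores gives

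$$
2BB'(\pi/3-0.03)\le6MB'=0.06\,BB'.
$$

Thus $\pi\le0.18$, and the expected number of blocks removed in the epoch is at least $0.41M$.

**Step 3: a removed block usually has a revealed key.** Fix $i$ and $e$. Modify the ideal game so that the epoch-$e$ terms of $f_i$ are always omitted and $i$ is never removed in epoch $e$. The two games agree until $\mathbf k_{i,e}$ is revealed or $i$ is removed in that epoch.

In the modified game, condition on all randomness except $(\mathbf x_{ij})_{e(j)=e}$. This fixes the vectors $\mathbf a_j$ of the epoch. The score of $i$ then has independent centered increments of total variance at most $BB'\le B'^2$. By Kolmogorov's maximal inequality, it ever exceeds $4B'$ with probability at most $1/16$.

Hence, in the ideal game, the probability that $i$ is removed in epoch $e$ while $\mathbf k_{i,e}$ is never revealed is at most $1/16$. By Step 2, the expected total number of revealed keys is at least $I(0.41-1/16)M\ge IM/3$.

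**Step 4: keys are expensive.** Each call to $g_i$ inspects at most one coordinate $\xi_e$ of one sample. A coordinate not inspected before equals $1$ with conditional probability $\rho$. So the expected number of revealed keys is at most $\rho N$. If $I=1$, each sample has only one coordinate, and this number is also at most $\rho N_{\rm s}$. ∎

**The rest of the proof of Theorem 3.** For $D'\ge1$, choose

$$
M=\Big\lceil\Gamma^{-1}\min\big\{m,\sqrt{pD'/\epsilon}\big\}\Big\rceil\le m .
$$

If $M=1$, the bracket in (10) is at most $3$. Otherwise $M\le2\Gamma^{-1}\sqrt{pD'/\epsilon}$, and $p\le\epsilon^{-1/3}$ gives

$$
\epsilon M^2/p\le4D',\qquad \epsilon\Gamma M^{3/2}\le3\epsilon^{1/4}(pD')^{3/4}\le3D'.
$$

So (10) holds whenever $8C_1ID'\le D$. Take $C\ge8C_1$, large enough also to bound the constants of the instance, and recall that $\rho=10^4\epsilon^2\Gamma^2$. Lemma 6 with $D'=1$ and $I=\lfloor D/(8C_1)\rfloor$ gives the bound on $N$. Lemma 6 with $D'=D/(8C_1)$ and $I=1$ gives the bound on $N_{\rm s}$. ∎
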